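# Hyperbolic Geometry Is Optimal for Associative Memory Under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic structure has been reported in hippocampal activity, and Wu et al. (2026) proposed that it benefits memory. We determine the size of this benefit and compare it with that of other Riemannian geometries. First, we compute the log-capacity of hyperbolic space under diffusive noise, up to a square-root error that is uniform in dimension, curvature, radius and noise level. One update of the Karcher-flow model attains it. Next, we prove that no manifold with the same Ricci lower bound does better, for any patterns and any decoder. The tool is a new two-time Harnack inequality. Finally, we show that about $\cosh^{d-1}R$ patterns in a $d$-dimensional hyperbolic ball of radius $R$ can be recalled from isotropic noise of *arbitrary* magnitude. Under nonnegative Ricci curvature, strong noise reduces every memory to chance.

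## 1. Introduction

The geometry of a neural state space determines which states noise can confuse. Recordings from the hippocampus suggest that this geometry is hyperbolic (Zhang et al., 2023). Motivated by them, Wu et al. (2026) introduced the Karcher-flow model, a hyperbolic counterpart of the modern Hopfield network (Ramsauer et al., 2021), and argued that it has larger capacity.

A comparison between two networks cannot separate the effect of geometry from the effect of architecture. Three questions remain: **(i)** how many memories hyperbolic space holds under noise, **(ii)** whether another geometry or decoder holds more, and **(iii)** whether negative curvature permits anything that flat space forbids.

For **(i)**, we show that at curvature $-1$, radius $R$ and noise level $\sigma$, the log-capacity is

$$\Psi=\frac{d-1}{2}\log\Big(1+\frac{\sinh^2R}{1-e^{-(d-1)\sigma^2}}\Big)+\frac12\log\Big(1+\frac{R^2}{1-e^{-(d-1)\sigma^2}}\Big)$$

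up to $O(\sqrt{\Psi+1})$. This determines the leading term in every regime where the capacity diverges, including fixed dimension. It also corrects the double-exponential rate stated by Wu et al.

For **(ii)**, we prove the same upper bound on every complete manifold with $\mathrm{Ric}\ge-(d-1)$. Thus the Karcher-flow model is optimal among decoders, and hyperbolic space is optimal among these geometries.

For **(iii)**, we exhibit a single network with exponentially many patterns whose recall guarantee does not depend on the size of the corruption.

**Organization.** Section 2 defines the noise and the capacity. Section 3 recalls the geometry we use. Section 4 states the results, and Section 5 discusses them. Limitations, notation and related works are in Appendices A–C. Complete proofs are in Appendix D.

## 2. Memory Under Neural Noise

### 2.1 Noise Model

The state space is a complete connected Riemannian manifold $(\mathcal M,g)$ without boundary, of dimension $d\ge2$, with Ricci curvature bounded below. We fix a base point $o$ and write $n=d-1$.

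Spiking noise makes the state of a continuous attractor diffuse (Burak & Fiete, 2012). We therefore corrupt a pattern $\xi$ by running Brownian motion from $\xi$ for time $\sigma^2$. The query has law $Q_\sigma(\xi,\cdot)$, where $Q_\sigma=e^{\sigma^2\Delta/2}$. In $\mathbb R^d$ this is the usual query $\xi+\sigma z$ with $z\sim\mathcal N(0,I_d)$. The local noise strength is the same in every geometry.

### 2.2 From Decoding to Capacity

Given patterns $\xi_1,\dots,\xi_M$, draw $\mu$ uniformly from $[M]$ and then $v\sim Q_\sigma(\xi_\mu,\cdot)$. A decoder is a measurable map $\varphi:\mathcal M\to[M]$. Its recall probability is $P_{\rm rec}=\Pr[\varphi(v)=\mu]$.

**Definition 2.1 (Capacity).** For $\eta\in(0,1)$, the capacity $M^*$ is the supremum of those $M$ for which some patterns in the closed ball $B(o,R)$ and some decoder satisfy $P_{\rm rec}\ge1-\eta$.

Any retrieval dynamics with disjoint tolerance regions around the patterns defines a decoder. Upper bounds on $M^*$ therefore apply to every architecture.

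## 3. Preliminary on Curved Geometry

**Hyperboloid Model.** Let $\kappa=-\alpha^2$ with $\alpha>0$, and let $\langle x,y\rangle_L=-x_0y_0+\sum_{i=1}^dx_iy_i$. Then $\mathbb H^d_\kappa=\{x:\langle x,x\rangle_L=1/\kappa,\ x_0>0\}$. Distances satisfy $\cosh(\alpha d_g(x,y))=-\alpha^2\langle x,y\rangle_L$, and $\mathrm{Ric}=-n\alpha^2$.

**Definition 3.1 (Karcher-flow model; Wu et al., 2026).** At inverse temperature $\beta$, the update is

$$H_\beta(v)=\operatorname{Exp}_v\Big(\sum_\nu w_\nu(v)\operatorname{Exp}_v^{-1}(\xi_\nu)\Big),\qquad w_\nu(v)=\frac{e^{\beta\langle v,\xi_\nu\rangle_L}}{\sum_{\nu'}e^{\beta\langle v,\xi_{\nu'}\rangle_L}}.$$

**Comparison Facts.** We use three published results.

- **(F1)** If $\mathcal M$ is complete with Ricci curvature bounded below, its heat semigroup conserves mass (Yau, 1978). There is also a smooth proper function $\chi\ge0$ with $|\nabla\chi|$ and $|\Delta\chi|$ bounded (Schoen & Yau, 1994, Ch. I).
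- **(F2)** Let $\mathcal M$ be complete and simply connected, with sectional curvature at most $\kappa$. The angles of a triangle are at most those of the triangle in $\mathbb H^2_\kappa$ with the same sides. Given two sides and the angle between them, the third side is at least as long as in $\mathbb H^2_\kappa$ (Bridson & Haefliger, 1999, Ch. II.1).
- **(F3)** Let $\mathcal M$ be the universal cover of a closed manifold with $\mathrm{Ric}\ge-n\alpha^2$. Then $\lim_{R\to\infty}R^{-1}\log\operatorname{vol}B(o,R)\le n\alpha$, with equality only if $\mathcal M$ is isometric to $\mathbb H^d_\kappa$ (Ledrappier & Wang, 2010).

## 4. The Capacity of a Geometry

### 4.1 Capacity Law

Define

$$A=1-e^{-n\alpha^2\sigma^2},\qquad C=\frac12\log\Big(1+\frac{\sinh^2(\alpha R)}{A}\Big),\qquad \Psi=nC+\frac12\log\Big(1+\frac{\alpha^2R^2}{A}\Big).$$

**Theorem 4.1.** *For each $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, such that the following hold for all $d\ge2$ and all $\alpha,R,\sigma>0$.*

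*(a) On every $\mathcal M$ with $\mathrm{Ric}\ge-n\alpha^2$,*
$$\log M^*\le\Psi+K\sqrt{\Psi+1}.$$

*(b) In $\mathbb H^d_\kappa$ there are $M$ distinct patterns in $B(o,R)$, with*
$$\log M\ge\Psi-K\sqrt{\Psi+1},$$
*for which the nearest-pattern decoder has $P_{\rm rec}\ge1-\eta$. Moreover, if $\varepsilon\in(0,1]$ and*
$$\beta\ge K\alpha^2d\Big(\frac1A+\frac1{\sinh^2(\alpha R)}\Big)\Big(1+\alpha R+\log\frac M\varepsilon\Big),\tag{4.1}$$
*then $\Pr[d_g(H_\beta(v),\xi_\mu)\le\varepsilon/\alpha]\ge1-\eta$.*

*Proof Sketch.* For (a), we compare the query law of every pattern with one reference law: Brownian motion from $o$, run for a longer time (Theorem 4.4). For (b), we place random patterns on concentric spheres and bound the angle, seen from $o$, through which noise moves a pattern. See Appendices D.2 and D.5.

**Remark 4.2.** As $\alpha\to0$, $\Psi$ tends to $\frac d2\log(1+R^2/(n\sigma^2))$. This is within $1$ of Shannon's expression $\frac d2\log(1+R^2/(d\sigma^2))$. Curvature changes both parts of the signal-to-noise ratio. The signal $\alpha R$ grows to $\sinh(\alpha R)$, and the noise power $n\alpha^2\sigma^2$ is replaced by $A$, which never exceeds $1$.

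Among universal covers of closed manifolds, the optimum is unique.

**Corollary 4.3.** *Fix $\sigma$ and $\eta$. If $\mathcal M$ is the universal cover of a closed manifold with $\mathrm{Ric}\ge-n\alpha^2$, then $\limsup_{R\to\infty}R^{-1}\log M^*\le n\alpha$. Equality holds if and only if $\mathcal M$ is isometric to $\mathbb H^d_\kappa$.*

### 4.2 A Limit on Every Decoder

Put $\Phi=\min\{dC,\Psi+1\}$ and $\tilde\sigma^2=\sigma^2+\frac{2}{n\alpha^2}\log\cosh(\alpha R)$.

**Theorem 4.4 (Two-time Harnack inequality).** *Suppose $\mathrm{Ric}\ge-n\alpha^2$ and $d_g(x,y)\le R$. For every $\lambda>1$ and every bounded measurable $f\ge0$,*
$$\big(Q_\sigma f(x)\big)^\lambda\le Q_{\tilde\sigma}(f^\lambda)(y)\,\exp\Big(\frac{\lambda\Phi}{\lambda-1}\Big).$$

The proof is in Appendix D.1. The inequality implies that recall collapses above capacity.

**Corollary 4.5.** *If $\mathrm{Ric}\ge-n\alpha^2$, then any $M$ patterns in $B(o,R)$ and any decoder satisfy*
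$$\sqrt{\log M}\le\sqrt\Phi+\sqrt{\log(1/P_{\rm rec})}.$$
*If $\mathrm{Ric}\ge0$, this holds with $\Phi=\frac d2\log(1+R^2/(n\sigma^2))$. In that case the best recall probability for fixed $M$ tends to $1/M$ as $\sigma\to\infty$.*

**Remark 4.6.** Wu et al. (2026, Theorem 4.8) state a capacity that is doubly exponential in the radius. Their proof uses the query $\operatorname{Exp}_o(x_\mu+\sigma z)$. This is an invertible image of a Euclidean Gaussian query, so the flat case of Corollary 4.5 applies to it at any curvature. Their assumption (A1), as used in that proof, says $\|x_\mu-x_\nu\|^2\ge\gamma_{\rm E}d$. A volume count then gives $M\le(1+2R/\sqrt{\gamma_{\rm E}d})^d$, so no doubly exponential family meets the assumption with fixed $\gamma_{\rm E}$. In their noise model and in ours, doubly exponential capacity requires doubly exponentially small noise.

### 4.3 Pattern Completion Under Unbounded Noise

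The quantity $\Psi$ stays positive as $\sigma\to\infty$. This effect extends beyond Brownian noise and beyond constant curvature. Below, $\omega$ is a uniformly random unit tangent vector at $\xi_\mu$.

**Theorem 4.7.** *For each $\eta\in(0,1)$ there is $K=K(\eta)$ such that the following hold whenever*
$$0\le\log M\le c-K\sqrt{c+1},\qquad c=n\log\cosh(\alpha R).$$

*(a) There are $M$ distinct patterns in $B(o,R)\subset\mathbb H^d_\kappa$ such that*
$$\Pr\Big[d_g\big(H_\beta(\operatorname{Exp}_{\xi_\mu}(t\omega)),\xi_\mu\big)\le\varepsilon/\alpha\ \text{ for all }t\ge0\Big]\ge1-\eta$$
*for every $\varepsilon\in(0,1]$ and every $\beta$ satisfying (4.1) with $A=1$.*

*(b) Let $\mathcal M$ be simply connected with sectional curvature at most $-\alpha^2$. Let $t\ge0$ have any law, independent of $(\mu,\omega)$. There are $M$ patterns in $B(o,R)$ such that, with probability at least $1-\eta$, $\xi_\mu$ is the unique pattern nearest to $\operatorname{Exp}_{\xi_\mu}(t\omega)$.*

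In (a), an adversary may choose the size of the corruption after seeing its direction. The value $c$ is sharp up to $O(\sqrt{c+1})$, by Theorem 4.1(a) with $\sigma\to\infty$.

**Remark 4.8.** Part (a) covers an idealized spiking population. Let neurons tile $\mathbb H^d_\kappa$ uniformly, with an integrable tuning curve that depends only on distance. In the continuum limit, the preferred points of the neurons that spike form a finite Poisson process. Replace the current state by their Fréchet mean, and keep it if there are no spikes. This Markov kernel commutes with isometries, so any number of such cycles produces an isotropic displacement. The recall guarantee is therefore independent of the number of cycles.

## 5. Discussion

**Why Noise Saturates.** Seen from $o$, a typical geodesic ray leaving a point at radius $R$ stays in a cone whose angle is of order $1/\cosh(\alpha R)$. Additional noise mostly moves the state outward and leaves its direction readable. Such a cone occupies roughly a fraction $\cosh^{-n}(\alpha R)$ of all directions, which explains the value of $c$.

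**Where the Benefit Arises.** Embedding a corrupted Euclidean query in hyperbolic space cannot increase capacity. The gain arises when noise acts in the hyperbolic metric. A test of this benefit in neural data should therefore measure the geometry of the variability as well as that of the mean responses.

**Future Directions.** Natural next problems are the exact second-order term in Theorem 4.1, the smallest sufficient $\beta$, and the lifetime of a memory in a finite population.

# Supplementary Materials

## A. Limitations

We take the geometry as given and do not show that hippocampal tuning curves produce it. The noise has a random direction. An adversary who also chooses the direction can move every pattern to $o$. Tolerating unbounded noise requires an unbounded state space, which a finite population can only approximate. The patterns are chosen by the designer, recall is averaged over them, and $\beta$ must grow as in (4.1). Optimality is relative to a fixed dimension, radius and Ricci lower bound.

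## B. Table of Notations

| Symbol | Description |
|---|---|
| $d$, $n=d-1$ | Dimension of the state space and of its spheres |
| $\kappa=-\alpha^2$ | Curvature of the model space |
| $R$, $\sigma$ | Radius containing the patterns, noise level |
| $M$, $M^*$ | Number of patterns, capacity |
| $\eta$, $\varepsilon$, $\beta$ | Error probability, tolerance, inverse temperature |
| $A$, $C$, $\Psi$, $\Phi$ | Quantities defined in Sections 4.1 and 4.2 |

## C. Related Works

**Associative Memory Models.** Exponential capacity in flat space was studied by Ramsauer et al. (2021) and Lucibello & Mézard (2024). The Karcher-flow model is due to Wu et al. (2026). Lemma D.2 follows their route from a margin to a recall bound. Balasubramanian & Shi (2026) analyze Epanechnikov memories on manifolds, obtaining a Ricci threshold for stability and capacity laws based on kernel overlap. These results concern particular networks, whereas Theorem 4.1 optimizes over decoders and geometries.

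**Coding and Diffusion.** Random spherical codes and their analysis by caps go back to Shannon (1959). Deriving a converse from a divergence to one reference law is also standard (Arimoto, 1973; Polyanskiy et al., 2010). Agustini & Costa (2011) bound error probabilities of hyperbolic signal sets. It is classical that Brownian motion in pinched negative curvature retains information about its starting point (Sullivan, 1983). Chang et al. (2026) identify this as an obstacle to privacy. Our results measure how much information survives and show that an associative memory extracts it.

**Harnack Inequalities.** The equal-time inequality of Wang (1997) has the form of Theorem 4.4, with $\tilde\sigma=\sigma$ and $n\alpha^2R^2/(2A)$ in place of $\Phi$. That exponent is quadratic in $R$ and in $1/\sigma$, whereas the log-capacity is linear in $R$ and logarithmic in $1/\sigma$. Wang (2011) proves two-time log-Harnack inequalities with a free time change. Kuwada (2015) couples diffusions running at different speeds. We borrow the idea of two clocks from them, and the two-point maximum principle from Andrews & Clutterbuck (2013). The explicit clock and barrier that give the sharp exponent are, to our knowledge, new.

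## D. Proof of Main Text Results

Rescaling the metric replaces $(R,\sigma,\beta)$ by $(\alpha R,\alpha\sigma,\beta/\alpha^2)$, so we take $\alpha=1$. Put
$$P_t=e^{t\Delta/n},\qquad T=n\sigma^2/2,\qquad S=T+\log\cosh R,\qquad A_t=1-e^{-2t}.$$
Then $Q_\sigma=P_T$, $Q_{\tilde\sigma}=P_S$ and $A=A_T$.

### D.1 Proof of Theorem 4.4

**The clock.** Let $b=\coth T-\coth S>0$. For $t\in(0,T]$, define $s=s(t)>t$ by $\coth s=\coth t-b$. Define the following positive functions of $t$:
$$q=\frac{\sinh s}{\sinh t},\qquad k=\cosh r=e^{s-t},\qquad m=qk,\qquad p=\frac{m-1}{q\sinh r},\qquad a=\frac p{2r},$$
$$V=\tfrac12\log m,\qquad E=\int_0^t2a(q-1)^2\,dt'.$$
We have $s'=q^2>1$, $s(T)=S$ and $r(T)=R$. Also
$$m=\frac{e^{2s}-1}{e^{2t}-1}=1+\frac{\sinh^2r}{A_t},\qquad 1-\frac1m=\frac{\tanh^2r}{A_s},\tag{D.1}$$
so $V(T)=C$.

As $t\to0$, we have $s=t+bt^2+O(t^3)$, $q=1+bt+O(t^2)$, $r\sim\sqrt{2b}\,t$ and $p\to\sqrt{b/2}$. Hence $E$ is finite, $a\to\infty$, and $ar^2,V,E\to0$.

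**The barrier.** For $\rho\ge0$, set
$$B(t,\rho)=n\big[V+a(\rho^2-r^2)\big]+E.$$
At each fixed $t$, put
$$I(\rho)=\frac{(1+q^2)\cosh\rho-2q}{\sinh\rho},\qquad F(\rho^2)=\rho I(\rho),\qquad F(0)=(q-1)^2.$$

**Lemma D.1.** *We have $B(T,\rho)\le\Phi$ for $\rho\le R$. For all $t\in(0,T]$ and $\rho\ge0$,*
$$\partial_tB\ge2a(q-1)^2+n\big[2aF(\rho^2)-4q^2a^2\rho^2\big].\tag{D.2}$$

*Proof. Step 1: identities.* Let $\ell=s-t$. The addition formulas give $q=\cosh\ell+\sinh\ell\coth t$ and $1/q=\cosh\ell-\sinh\ell\coth s$. Therefore
$$\frac{q'}q=q^2\coth s-\coth t=\frac{(q^2+1)(k^2+1)-4m}{k^2-1},\qquad\frac{k'}k=q^2-1.$$
Substitution yields
$$r'=(q^2-1)\coth r=2q^2p-I(r),\qquad V'=\frac{(m-1)^2}{k^2-1}=q^2p^2,$$
$$\frac{p'}p=\frac{2mV'}{m-1}-\frac{q'}q-r'\coth r=\frac{2m-1-q^2}{k^2-1}=\partial_\rho I(r).$$

*Step 2: the differential inequality.* We have $F(\rho^2)=(q-1)^2\rho\coth\rho+2q\rho\tanh(\rho/2)$. The expansions
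$$\rho\coth\rho=1+\sum_{j\ge1}\frac{2\rho^2}{\rho^2+\pi^2j^2},\qquad\rho\tanh\frac\rho2=\sum_{j\ge1\text{ odd}}\frac{4\rho^2}{\rho^2+\pi^2j^2}$$
show that $F$ is concave. So is $G(z)=2aF(z)-4q^2a^2z$. By Step 1,
$$V'-pr'=pI(r)-q^2p^2=G(r^2),$$
$$a'=a\Big(\partial_\rho I(r)+\frac{I(r)}r\Big)-4q^2a^2=\partial_zG(r^2).$$
Thus $\partial_tB=E'+n[G(r^2)+\partial_zG(r^2)(\rho^2-r^2)]\ge E'+nG(\rho^2)$, which is (D.2).

*Step 3: the terminal value.* For $\rho\le R$ we have $B(T,\rho)\le nC+E(T)$. Since $m-1\ge k(q-1)$,
$$q^2pr\ge q(q-1)\,r\coth r\ge(q-1)^2.$$
So $E'=(q-1)^2p/r\le V'$, and $E(T)\le C$.

For the other bound, let $x=1-1/m$. By (D.1) and $1/A_t-1/A_s=b/2\le1/A-1$,
$$mx^2=(m-1)-x=\sinh^2r\,\Big(\frac1{A_t}-\frac1{A_s}+x\Big)\le\frac{\sinh^2r}A.$$
As $m\ge\cosh^2r$, this gives $x\le\min\{1,r/\sqrt A\}$. Moreover $E'/r'=\frac{q-1}{q+1}\cdot\frac xr$. Hence
$$E(T)\le\int_0^R\min\{1/r,A^{-1/2}\}\,dr\le1+\tfrac12\log(1+R^2/A).\qquad\square$$

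*Proof of Theorem 4.4.* It suffices to treat $f$ equal to a positive constant plus a nonnegative function in $C_c^\infty$. The general case follows by approximation in $L^\lambda$ of the finite measure $P_T(x,\cdot)+P_S(y,\cdot)$.

Let $\Lambda=\lambda/(\lambda-1)$, $U=\lambda\log P_tf$ and $W=\log P_{s(t)}(f^\lambda)$. Both $U$ and $W$ are bounded, and
$$n\,\partial_tU=\Delta U+\lambda^{-1}|\nabla U|^2,\qquad n\,\partial_tW=q^2\big(\Delta W+|\nabla W|^2\big).\tag{D.3}$$
Fix $t_0\in(0,T)$ and $\delta,\epsilon>0$, and take $\chi$ from (F1). On $[t_0,T]\times\mathcal M^2$, consider
$$Z=U(t,x)-W(t,y)-\Lambda B(t,d_g(x,y))-\delta t-\epsilon\chi(x).$$
This tends to $-\infty$ at infinity, so it attains a maximum. We claim that, for small $\epsilon$, every maximum has $t=t_0$.

Suppose a maximum $(t,x,y)$ has $t>t_0$, and let $\rho=d_g(x,y)$. Comparison with $(t,x,x)$ gives $\Lambda na\rho^2\le\sup W-\inf W$. So $\rho$ is bounded independently of $\epsilon$.

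Let $\gamma:[0,1]\to\mathcal M$ be a minimizing geodesic from $x$ to $y$. For a vector field $J$ along it, set $\gamma_h=\operatorname{Exp}_\gamma(hJ)$ and $\mathcal E(h)=\int_0^1|\dot\gamma_h|^2$. This energy is smooth in $h$. It bounds the squared distance between the endpoints, with equality at $h=0$. Writing $\tilde U=U-\epsilon\chi$, we see that
$$h\mapsto\tilde U(t,\gamma_h(0))-W(t,\gamma_h(1))-\Lambda na\,\mathcal E(h)$$
is maximal at $h=0$. This holds on the cut locus and on the diagonal as well. The first variation gives
$$|\nabla\tilde U(x)|=|\nabla W(y)|=2\Lambda na\rho.\tag{D.4}$$

Choose a parallel orthonormal frame $e_0,\dots,e_n$ with $\dot\gamma=\rho e_0$. Take $J_0(\tau)=(1+(q-1)\tau)e_0$ and $J_i=\phi e_i$ for $i\ge1$, where
$$\phi(\tau)=\frac{\sinh((1-\tau)\rho)+q\sinh(\tau\rho)}{\sinh\rho}.$$
If $\rho=0$, use the limiting linear function. Each field has length $1$ at $x$ and length $q$ at $y$. By the second variation formula and the Ricci bound,
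$$\tfrac12\sum_{i=0}^n\mathcal E_i''(0)\le(q-1)^2+n\int_0^1(\dot\phi^2+\rho^2\phi^2)=(q-1)^2+n\big[\phi\dot\phi\big]_0^1=(q-1)^2+nF(\rho^2).$$
Consequently
$$\Delta\tilde U(x)-q^2\Delta W(y)\le2\Lambda na\big[(q-1)^2+nF(\rho^2)\big].\tag{D.5}$$

Since $q\ge1$, we have $q^2-1/\lambda\ge q^2/\Lambda$. Combining (D.3)–(D.5) and then (D.2),
$$\partial_t(U-W)\le\Lambda\Big(2a(q-1)^2+n\big[2aF(\rho^2)-4q^2a^2\rho^2\big]\Big)+O(\epsilon)\le\Lambda\,\partial_tB+O(\epsilon).$$
The implied constant does not depend on $\epsilon\le1$. But $\partial_tZ\ge0$ at the maximum, so $\delta\le O(\epsilon)$. This is false for small $\epsilon$, which proves the claim.

Letting $\epsilon\to0$ and then $\delta\to0$, we find that the supremum of $U-W-\Lambda B$ at time $T$ is at most its supremum at time $t_0$. As $t_0\to0$, both $U$ and $W$ converge uniformly to $\lambda\log f$, which has a finite Lipschitz constant $L$. The supremum at $t_0$ is therefore at most
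$$o(1)+\Lambda nar^2+\sup_{\rho\ge0}(L\rho-\Lambda na\rho^2).$$
This tends to $0$, because $a\to\infty$ and $ar^2\to0$. By Lemma D.1, $U(T,x)-W(T,y)\le\Lambda\Phi$ whenever $d_g(x,y)\le R$. $\square$

### D.2 Proof of Corollary 4.5 and Theorem 4.1(a)

The sets $D_\mu=\varphi^{-1}(\mu)$ partition $\mathcal M$. Apply Theorem 4.4 with $f=\mathbf 1_{D_\mu}$, $x=\xi_\mu$ and $y=o$. By Jensen's inequality,
$$P_{\rm rec}^\lambda\le\frac1M\sum_\mu P_T(\xi_\mu,D_\mu)^\lambda\le\frac{e^{\lambda\Phi/(\lambda-1)}}M\sum_\mu P_S(o,D_\mu)=\frac{e^{\lambda\Phi/(\lambda-1)}}M.$$
Hence $\log M\le\lambda\log(1/P_{\rm rec})+\lambda\Phi/(\lambda-1)$. The infimum over $\lambda>1$ is $\big(\sqrt\Phi+\sqrt{\log(1/P_{\rm rec})}\big)^2$.

If $\mathrm{Ric}\ge0$, the bound holds for every $\alpha>0$, and we let $\alpha\to0$ in $dC$. The resulting $\Phi$ vanishes as $\sigma\to\infty$, which forces $\limsup P_{\rm rec}\le1/M$. A constant decoder attains $1/M$.

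Theorem 4.1(a) follows from $\Phi\le\Psi+1$ and $P_{\rm rec}\ge1-\eta$. $\square$

### D.3 Margins in Hyperbolic Space

For a unit tangent vector $\omega$ at $\xi_\mu$, define the affine function
$$g_\nu(s)=\langle\xi_\mu+s\omega,\ \xi_\mu-\xi_\nu\rangle_L.$$
The point $v=\operatorname{Exp}_{\xi_\mu}(t\omega)=\cosh t\,\xi_\mu+\sinh t\,\omega$ satisfies
$$\langle v,\xi_\mu-\xi_\nu\rangle_L=\cosh t\cdot g_\nu(\tanh t).$$
For $u\in(0,1]$ and $\gamma>0$, call $(\mu,\omega)$ **$(u,\gamma)$-safe** if $g_\nu\ge\gamma$ on $[0,u]$ for every $\nu\ne\mu$.

**Lemma D.2 (Decoder bound).** *Let the patterns lie in $B(o,R)$, let $(\mu,\omega)$ be $(u,\gamma)$-safe, and let $t\ge0$ satisfy $\tanh t\le u$. Then $\xi_\mu$ is the unique pattern nearest to $v$. If also $\varepsilon\le1$ and $\beta\gamma\ge1+2R+\log(M/\varepsilon)$, then $d_g(H_\beta(v),\xi_\mu)\le\varepsilon$.*

*Proof.* The first statement follows from $\langle v,\xi\rangle_L=-\cosh d_g(v,\xi)$.

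For the second, $\sum_{\nu\ne\mu}w_\nu\le Me^{-\beta\gamma\cosh t}$. All vectors $\operatorname{Exp}_v^{-1}(\xi_\nu)$ lie in the tangent ball of radius $D=t+2R$, on which $\operatorname{Exp}_v$ is $(\sinh D/D)$-Lipschitz. So the error is at most
$$\frac{\sinh D}D\cdot2D\cdot Me^{-\beta\gamma\cosh t}\le Me^{t+2R-\beta\gamma\cosh t}\le\varepsilon,$$
where we used $\cosh t\ge\max\{1,t\}$. $\square$

**Lemma D.3 (One sphere).** *For each $\eta\in(0,1)$ there is $K_0\ge1$ with the following property. Let $n\ge1$, $R>0$ and $u\in(0,1]$, and put*
$$c=c(R,u)=\frac n2\log\Big(1+\frac{\sinh^2R}{u^2}\Big),\qquad\frac1\gamma=K_0n\Big(\frac1{u^2}+\frac1{\sinh^2R}\Big).$$
*If $0\le\log M\le c-K_0\sqrt{c+1}$, there are $M$ distinct patterns at distance $R$ from $o$ for which $(\mu,\omega)$ is $(u,\gamma)$-safe with probability at least $1-\eta$.*

*Proof.* Take $\xi_\nu=(\cosh R,\sinh R\,e_\nu)$, with the $e_\nu$ independent and uniform on the unit sphere of $\mathbb R^d$. Write
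$$\omega=\omega_1(\sinh R,\cosh R\,e_\mu)+(0,\omega_\perp),\qquad\omega_\perp\perp e_\mu.$$
Set $z=\operatorname{artanh}\max\{-\omega_1,0\}$, so that $|\omega_\perp|\le1/\cosh z$.

*Step 1: typical directions.* We have $\sqrt n\,z\le\sqrt n\,|\omega_1|/\sqrt{1-\omega_1^2}$. The right side is the absolute value of a Student variable with $n$ degrees of freedom, and these variables form a tight family. So there is $b=b(\eta)$ such that $\zeta=b/\sqrt n$ satisfies $\Pr[z>\zeta]\le\eta/2$ for all $n$.

Choose $K_0\ge\max\{2b,4\cosh^2b\}$ with $2e^{-(K_0-\sqrt2b)}\le\eta/2$. Define $w\ge R$ by $\sinh w=\sinh R/u$, so that $c=n\log\cosh w$. Since $K_0^2\le c\le nw^2/2$, we have $w\ge2\zeta$.

*Step 2: the angle seen from $o$.* Condition on $\mu,e_\mu,\omega$ with $z\le\zeta$, and fix $s\in[0,u]$. The spatial part of $\xi_\mu+s\omega$ is $y=y_1e_\mu+s\omega_\perp$, where
$$y_1=\sinh R+s\omega_1\cosh R\ge u(\sinh w-\tanh z\cosh w)=\frac{u\sinh(w-z)}{\cosh z}.$$
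Hence the angle $\theta$ between $y$ and $e_\mu$ is acute, and $\sin\theta\le1/\cosh(w-\zeta)$. The same estimate gives
$$y_1\ge\sinh R\,\Big(1-\frac{\tanh\zeta}{\tanh2\zeta}\Big)=\frac{\sinh R}{2\cosh^2\zeta}\ge\frac{\sinh R}{2\cosh^2b}.$$

*Step 3: one competitor.* We have $g_\nu(s)=\sinh R\,(y_1-y\cdot e_\nu)$. Put $\delta=1/(2n\cosh^2w)$. Since $\cosh^2w/\sinh^2R=u^{-2}+\sinh^{-2}R$, the choice of $K_0$ gives $\gamma\le\delta y_1\sinh R$.

So $g_\nu(s)<\gamma$ forces $e_\nu$ into the cap about $y$ of angle $\theta'$, where $\cos\theta'=(1-\delta)\cos\theta$. This angle is acute, and
$$\sin^2\theta'\le\sin^2\theta+2\delta\le\frac{1+1/n}{\cosh^2(w-\zeta)}.$$
The cap has normalized measure at most $\frac12\sin^n\theta'$, because
$$\int_0^{\theta'}\sin^{n-1}\psi\,d\psi=\sin^n\theta'\int_0^1\frac{x^{n-1}\,dx}{\sqrt{1-x^2\sin^2\theta'}}\le\sin^n\theta'\int_0^{\pi/2}\sin^{n-1}\psi\,d\psi.$$
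By convexity and $\tanh^2w=1-e^{-2c/n}\le2c/n$,
$$n\log\cosh(w-\zeta)\ge c-n\zeta\tanh w\ge c-b\sqrt{2c}.$$
As $(1+1/n)^{n/2}<2$, we obtain
$$\Pr_{e_\nu}[g_\nu(s)<\gamma]\le e^{-c+b\sqrt{2c}}.\tag{D.6}$$

*Step 4: union bound.* Since $g_\nu$ is affine, only $s=0$ and $s=u$ need checking. Averaged over the patterns, the probability of not being safe is at most $\eta/2+2Me^{-c+b\sqrt{2c}}\le\eta$. The patterns are almost surely distinct, so a suitable realization exists. $\square$

### D.4 Proof of Theorem 4.7

Part (a) follows from Lemmas D.2 and D.3 with $u=1$.

For (b), take $\xi_\nu=\operatorname{Exp}_o(Re_\nu)$ with independent uniform directions $e_\nu$. Let $\omega_1$ be the outward radial component of $\omega$, and define $z$ and $\zeta$ as above. Condition on $\mu,e_\mu,\omega,t$ with $z\le\zeta$. The case $t=0$ is trivial, so assume $t>0$. Put $v=\operatorname{Exp}_{\xi_\mu}(t\omega)$.

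Form the hyperbolic triangle with the same sides as $(o,\xi_\mu,v)$. By (F2), its angle at $\xi_\mu$ is at least $\arccos(-\omega_1)$. It is therefore a configuration of the kind considered in Step 2, with $u=1$, $s=\tanh t$, and radial component at least $\omega_1$. In particular $v\ne o$.

For $\nu\ne\mu$, the angle at $o$ between $v$ and $\xi_\nu$ has the same law as in hyperbolic space. Given this angle, (F2) shows that $d_g(v,\xi_\nu)$ is at least its hyperbolic value. So $\Pr[d_g(v,\xi_\nu)\le t]$ obeys the bound (D.6). A union bound and averaging over the patterns finish the proof. $\square$

### D.5 Proof of Theorem 4.1(b)

By isotropy, the Brownian query is $\operatorname{Exp}_{\xi_\mu}(\varrho_T\omega)$, with $\omega$ uniform and independent of the radius $\varrho_T$.

**Lemma D.4 (Noise control).** $\mathbb E(\tanh^2\varrho_T-A)^2\le14A^2/n$.

*Proof.* The radial generator is $\mathcal L=n^{-1}\partial_\varrho^2+\coth\varrho\,\partial_\varrho$. The function $Y=\tanh^2\varrho$ is smooth on hyperbolic space, with
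$$\mathcal LY=2(1-Y)+\tfrac2n(1-Y)(1-3Y),\qquad|\nabla Y|^2=4Y(1-Y)^2.$$
Both expressions are bounded, and $|(1-Y)(1-3Y)|\le1$. Dynkin's formula gives $\frac d{dt}\mathbb EY_t\le4-2\mathbb EY_t$, so $\mathbb EY_t\le2A_t$.

Let $X_t=Y_t-A_t$. Then $\mathbb E|X_t|\le3A_t$. Using $A_t'=2(1-A_t)$,
$$\frac d{dt}\mathbb EX_t^2\le-4\mathbb EX_t^2+\frac4n\mathbb E|X_t|+\frac8n\mathbb EY_t\le-4\mathbb EX_t^2+\frac{28A_t}n.$$
Integration gives $\mathbb EX_T^2\le7A(1-e^{-4T})/n\le14A^2/n$. $\square$

In the rest of the proof, implied constants depend only on $\eta$.

*Step 1: the effective noise.* Let $b_1=\sqrt{28/\eta}$ and $u^2=\min\{1,A(1+b_1/\sqrt n)\}\ge A$. By Lemma D.4 and Chebyshev's inequality, $\Pr[\tanh\varrho_T>u]\le\eta/2$.

Put $x=\sinh^2R/A$ and $c=c(R,u)$. The function $\log(1+x)$ is convex in $\log x$, with slope $x/(1+x)\le\min\{1,2C\}\le\sqrt{2C}$. Hence
$$nC-b_1\sqrt{nC}\le c\le nC.\tag{D.7}$$

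*Step 2: concentric spheres.* Let
$$J=1+\Big\lfloor\frac{\min\{R,1\}}{10nu}\Big\rfloor,\qquad R_j=R-5uj\quad(0\le j<J).$$
Then $R-R_j\le\min\{R,1\}/(2n)$ and $\coth R_j\le1+2/R\le3/\min\{R,1\}$. So $\sinh R_j\ge e^{-3/(2n)}\sinh R$, and $c-\frac32\le c(R_j,u)\le c$.

Apply Lemma D.3 with error $\eta/2$ on each sphere, using
$$M_0=\max\Big\{1,\Big\lfloor\exp\big(c-\tfrac32-K_0\sqrt{c+1}\big)\Big\rfloor\Big\}$$
patterns. If $M_0=1$, there are no competitors on the sphere and the lemma is not needed. All spheres admit the common margin $\gamma$ given by
$$1/\gamma=K_0n\big(1/A+e^3/\sinh^2R\big).$$
Note that $\gamma\le u^2$.

If $J\ge2$, then $5u\le\frac12$. Patterns on different spheres are at a distance $D\ge5u$, so $\tanh(D/2)\ge2u$. For such a pair and all $s\in[0,u]$,
$$g_\nu(s)\ge\cosh D-1-u\sinh D=\sinh D\,\big(\tanh(D/2)-u\big)\ge5u^2\ge\gamma.$$
Thus, for the union of all $M=JM_0$ patterns, $(\mu,\omega)$ is $(u,\gamma)$-safe with probability at least $1-\eta/2$. Step 1 and Lemma D.2 now give both recall statements, with $\beta$ as in (4.1).

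*Step 3: counting.* By (D.7), $\log M_0\ge nC-O(\sqrt{\Psi+1})$. It remains to show that
$$\tfrac12\log(1+R^2/A)\le\log J+O(\sqrt{\Psi+1}).$$
The left side is at most $C$, so we may assume $C>1$. Since $J\ge\max\{1,\min\{R,1\}/(10nu)\}$ and $u^2\le(1+b_1)A$,
$$\tfrac12\log(1+R^2/A)\le\log J+\log n+\log\max\{R,1\}+O(1).$$
Here $\log n\le\sqrt n\le\sqrt\Psi$. Also $R\le\log\cosh R+1\le C+1$, so $\log\max\{R,1\}\le\sqrt{\Psi+1}$. Therefore $\log M\ge\Psi-O(\sqrt{\Psi+1})$. $\square$

### D.6 Proof of Corollary 4.3

Since $\Psi/R\to n$, Theorem 4.1 gives the inequality in general and equality for hyperbolic space.

Conversely, the isometry group of $\mathcal M$ acts cocompactly. So the heat kernel at time $T$ is bounded by a constant $p_*$. Also, there is $\rho_0$ such that the displacement exceeds $\rho_0$ with probability at most $(1-\eta)/2$ from every starting point. For disjoint decoding regions with $P_{\rm rec}\ge1-\eta$,
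$$M(1-\eta)\le\sum_\mu P_T(\xi_\mu,D_\mu)\le\frac{M(1-\eta)}2+p_*\operatorname{vol}B(o,R+\rho_0).$$
Hence $\limsup R^{-1}\log M^*$ is at most the volume growth rate of $\mathcal M$. By (F3), that rate is less than $n$ unless $\mathcal M$ is hyperbolic space. $\square$
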